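\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Hull}{\mathcal{H}}
\newcommand{\Rw}{\mathcal{R}}
\newcommand{\Rs}{\widehat{\mathcal{R}}}
\newcommand{\Ws}{\widehat{W}}
\newcommand{\X}{\bar{X}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\td}{td}

\title{Domination of Disjunctions at Every Level of the Reformulation-Linearization Technique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Domination of Disjunctions at Every Level of RLT}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Level $k$ of the reformulation-linearization technique (RLT) dominates disjunctive programming on any $k$ binary variables, and also some much larger disjunctions.
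Hof and Walter characterized the dominated complete disjunctions for $k=1$ and asked about $k>1$.
We show that level $k$ dominates a disjunction if and only if the constant $1$ has a certain representation of degree $k$, which linear programming can find.
The result covers all facial disjunctions, and RLT both with and without multiplication by continuous variables.
It assumes one continuous variable or $2k$ binary variables outside the disjunction.
Some such assumption is needed: without outside variables, deciding dominance is coNP-hard for every fixed $k\ge2$.
As an application we compute the required level for all cardinality disjunctions.
\keywords{reformulation-linearization technique \and Sherali--Adams hierarchy \and disjunctive programming \and teaching dimension}
\end{abstract}

\section{Introduction}

The \emph{reformulation-linearization technique (RLT)} of Adams and Sherali~\cite{AS86,SA90,SA94} builds a hierarchy of relaxations from a polytope $P\subseteq[0,1]^N$ and a set $B\subseteq N$ of binary variables.
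Its $k$-th level multiplies the constraints by up to $k$ factors $x_j$ or $1-x_j$ and linearizes the products.
The traditional variant, which we call \emph{weak}, takes these factors from $B$ only.
The \emph{strong} variant also multiplies by continuous variables.

\emph{Disjunctive programming}~\cite{Balas79} instead replaces $P$ by the convex hull of a union of subpolytopes.
Level $k$ of RLT dominates the disjunction given by any branch-and-bound tree of height $k$, but no fixed level dominates all trees of polynomial size; see Cornu\'ejols and Dubey~\cite{CD23}.
Cardinality inequalities can be exploited by changing the multipliers~\cite{SAD98} or by passing to the Lasserre hierarchy~\cite{KMN11}.

The closest earlier work is due to Hof and Walter~\cite{HW25}.
They consider the \emph{complete disjunction} $\bigvee_{\bar x\in\X}(x_D=\bar x)$ for $D\subseteq B$ and $\X\subseteq\{0,1\}^D$.
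Their main theorem says that the first level of strong RLT dominates it for all $P\subseteq\conv(\X)\times[0,1]^{N\setminus D}$ if and only if each point of $\X$ is the only point of $\X$ in some facet of the cube.
They ask what happens at higher levels, whether their condition suffices for weak RLT, and how far the restriction on $P$ can be relaxed.

\paragraph{Contribution and outline.}
Sections~\ref{sec:closures} and~\ref{sec:conditional} contain the definitions and basic facts.
Section~\ref{sec:main} proves the main result, Theorem~\ref{thm:main}.
Suppose that there is a continuous variable, or that $2k$ binary variables lie outside $D$.
Then level $k$ of strong RLT dominates the complete disjunction if and only if there is an identity
\[
  1=\sum_i\lambda_i f_i+\sum_j f'_jg_j\qquad\text{on }\{0,1\}^D
\]
of the following kind.
Each $\lambda_i$ is nonnegative, and $f_i$ is a product of at most $k$ factors that is nonzero at exactly one point of $\X$.
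Each $f'_j$ is a product of at most $k-1$ factors, $g_j$ is affine, and $f'_jg_j$ vanishes on $\X$.
The theorem also treats weak RLT, and it allows any family of faces of any polytope in place of the vertices of $\conv(\X)$.
We recover the theorem of~\cite{HW25} and describe the required level combinatorially up to a logarithmic factor.

In Section~\ref{sec:cardinality} we compute this level exactly for all disjunctions defined by a cardinality condition.
For $x_1+\dots+x_n=1$, weak RLT needs level $n-1$ where strong RLT needs level~$1$.
The condition of~\cite{HW25} is therefore not sufficient for weak RLT.

Section~\ref{sec:pure} shows that dominance for $N=D$ is coNP-hard for each fixed $k\ge2$, whereas the existence of the identity can be tested in polynomial time.
It also shows that the obvious extension of the condition in~\cite{HW25}, with $k$ facets in place of one, is far from sufficient.
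Section~\ref{sec:conclusions} states what remains open.

\section{Closures and disjunctions}\label{sec:closures}

Fix finite sets $\emptyset\ne D\subseteq B\subseteq N$ and a level $k\ge1$.
Polynomials are taken modulo $x_j^2=x_j$ for $j\in B$.
For $J\subseteq N$, let $\A_k(J)$ be the space of polynomials of degree at most $k$ in the variables indexed by $J$.
Let $\M_k(J)$ be the set of products of at most $k$ \emph{factors} $x_j$ or $1-x_j$ with $j\in J$.
Repeated factors and the empty product $1$ are allowed.
An affine function is \emph{valid} for a polytope if it is nonnegative on it.

A \emph{strong solution} for a polytope $P\subseteq[0,1]^N$ is a linear map $L\colon\A_{k+1}(N)\to\R$ with $L(1)=1$ and
\begin{equation}\label{eq:rlt}
  L(fg)\ge0\qquad\text{for all $g$ valid for $P$}
\end{equation}
and all \emph{multipliers} $f\in\M_k(N)$.
For a \emph{weak solution}, the multipliers are the $f\in\M_k(B)$.
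By Farkas' lemma it suffices to impose~\eqref{eq:rlt} for $g=1$ and for an inequality description of $P$.
The \emph{closures} $\Rs^k_B(P)$ and $\Rw^k_B(P)$ consist of the points $L(x)=(L(x_i))_{i\in N}$ for strong and weak solutions $L$, respectively.
They coincide if $B=N$, and for $k=1$ they are the closures of~\cite{HW25}.

\paragraph{Facial disjunctions.}
Let $Q\subseteq[0,1]^D$ be a polytope and $\F$ a family of its faces.
For $F\in\F$ we fix a valid function $g_F$ with $F=\{x\in Q\mid g_F(x)=0\}$.
The \emph{disjunctive hull} of $P$ is
\[
  \Hull(P)\coloneqq\conv\Big(\bigcup_{F\in\F}\{x\in P\mid x_D\in F\}\Big).
\]
We say that $\Rs^k_B$ \emph{dominates} $(Q,\F)$ if $\Rs^k_B(P)\subseteq\Hull(P)$ for all polytopes $P\subseteq Q\times[0,1]^{N\setminus D}$, and likewise for $\Rw^k_B$.

\paragraph{Complete disjunctions.}
For nonempty $\X\subseteq\{0,1\}^D$, the \emph{disjunction $\X$} is the case in which $Q=\conv(\X)$ and $\F$ consists of the vertices.
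For $f\in\M_k(D)$ we write $\X_f\coloneqq\{\bar x\in\X\mid f(\bar x)=1\}$.
The \emph{teaching dimension} $\td(\X)$~\cite{GK95} is the least $k$ such that every $\bar x\in\X$ has an $f\in\M_k(D)$ with $\X_f=\{\bar x\}$.
The condition of Hof and Walter is $\td(\X)\le1$.

\section{Conditional points}\label{sec:conditional}

For a solution $L$ and a multiplier $f$ with $L(f)>0$, we call $z^f\coloneqq L(fx)/L(f)$ a \emph{conditional point}.
Let $P_L$ be the convex hull of all conditional points.
The next proposition is the standard conditioning property of RLT and applies to both variants.

\begin{proposition}\label{prop:cond}
A linear map $L$ with $L(1)=1$ is a solution for a nonempty polytope $P\subseteq[0,1]^N$ if and only if $(L(f),L(fx))\in\cone(\{1\}\times P)$ for all multipliers $f$.
In that case $P_L\subseteq P$, and $L$ is a solution for $P_L$.
If also $P\subseteq Q\times[0,1]^{N\setminus D}$, then $\Hull(P_L)$ is the convex hull of the $z^f$ with $L(fg_F)=0$ for some $F\in\F$.
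\end{proposition}

\begin{proof}
The cone condition clearly implies~\eqref{eq:rlt}.
Conversely, \eqref{eq:rlt} gives $0\le L(fx_i)\le L(f)$, so $L(f)=0$ implies $L(fx)=0$.
If $L(f)>0$, then $g(z^f)=L(fg)/L(f)$ for all affine $g$, so $z^f\in P$.
This proves the first two claims.
The last holds because $g_F$ is nonnegative at all conditional points.
\qed
\end{proof}

Let $\Sol$ be the polyhedron of level-$k$ solutions for $Q$, in the variables $x_D$ alone.
For $f\in\M_k(D)$ and $g$ valid for $Q$, the product $fg$ is \emph{tight} if $E(fg)=0$ for all $E\in\Sol$.
Define
\begin{align*}
  \T_k&\coloneqq\{f\in\M_k(D)\mid fg_F\text{ is tight for some }F\in\F\},\\
  W_k&\coloneqq\spn\{f\in\M_k(D)\mid f\text{ is tight}\},\\
  \Ws_k&\coloneqq\spn\{fg\mid f\in\M_{k-1}(D),\ g\text{ valid for }Q,\ fg\text{ is tight}\}.
\end{align*}
Since factors are valid, $W_k\subseteq\Ws_k$.
For complete disjunctions these sets can be read off from $\X$.

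\begin{proposition}\label{prop:explicit}
Consider the disjunction $\X$.
If $f\in\M_k(D)$ and an affine function $g$ vanishes on $\X_f$, then $E(fg)=0$ for all $E\in\Sol$.
Moreover,
\begin{align*}
  \T_k&=\{f\in\M_k(D)\mid |\X_f|\le1\},\\
  W_k&=\spn\{f\in\M_k(D)\mid \X_f=\emptyset\},\\
  \Ws_k&=\spn\{fg\mid f\in\M_{k-1}(D),\ g\text{ affine},\ g=0\text{ on }\X_f\}.
\end{align*}
\end{proposition}

\begin{proof}
If $E(f)=0$, then $E(fg)=0$ by Proposition~\ref{prop:cond}.
Otherwise, every factor $\ell$ of $f$ satisfies $f(1-\ell)=0$ and thus $\ell(z^f)=1$.
So $z^f$ lies in the face $\conv(\X_f)$ of $Q$, and again $E(fg)=0$.
Since evaluation at any point of $\X$ belongs to $\Sol$, a product is tight exactly if it vanishes on $\X$.
Finally, an affine $g$ vanishing on $\X_f$ becomes valid after adding a large multiple of $\sum_\ell(1-\ell)$, summed over the factors of $f$.
This does not change $fg$.
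\qed
\end{proof}

\section{Disjunctive hulls dominated at level $k$}\label{sec:main}

The conditions in our characterization resemble Nullstellensatz certificates, and the functional $M$ in its proof plays the role of a design~\cite{Buss98}.
The sufficiency part extends the argument of~\cite{HW25} for the equation $\sum_jx_j=1$.

\begin{theorem}\label{thm:main}
Let $\F$ be a family of faces of a polytope $Q\subseteq[0,1]^D$, let $k\ge1$, and consider the following statements.
\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{s:cert} $1\in\cone(\T_k)+\Ws_k$.
\item\label{s:dom} $\Rs^k_B$ dominates $(Q,\F)$.
\item\label{w:cert} $1\in\cone(\T_k)+W_k$.
\item\label{w:dom} $\Rw^k_B$ dominates $(Q,\F)$.
\end{enumerate}
Then \ref{s:cert} implies \ref{s:dom}, and \ref{w:cert} implies \ref{w:dom}.
If $B\ne N$, both implications are equivalences.
If $B=N$ and $|N\setminus D|\ge2k$, then \ref{s:cert}, \ref{s:dom} and \ref{w:dom} are equivalent.
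\end{theorem}

\begin{proof}
Write $Z\coloneqq N\setminus D$.
Assume~\ref{s:cert}, say $1=\sum_{f\in\T_k}\lambda_ff+r$ with $\lambda\ge0$ and $r\in\Ws_k$.
Let $L$ be a strong solution for $P\subseteq Q\times[0,1]^Z$.
Its restriction to $\A_{k+1}(D)$ lies in $\Sol$.
For a generator $fg$ in the definition of $\Ws_k$ and $i\in N$, the numbers $L(fx_ig)$ and $L(f(1-x_i)g)$ are nonnegative and sum to $L(fg)=0$.
Hence $L(r)=0$ and $L(rx)=0$, which gives
\[
  (1,L(x))=\sum_{f\in\T_k:\ L(f)>0}\lambda_fL(f)\,(1,z^f).
\]
Every $z^f$ in this sum lies in $P$ and has $g_F(z^f)=0$ for some $F\in\F$.
Thus $L(x)\in\Hull(P)$, proving~\ref{s:dom}.
For a weak solution and $r\in W_k$, Proposition~\ref{prop:cond} gives $L(r)=0$ and $L(rx)=0$.
So \ref{w:cert} implies \ref{w:dom} in the same way.

\medskip
We prove the converses together.
In the \emph{strong case}, \ref{s:cert} fails, and $B\ne N$ or $|Z|\ge2k$.
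In the \emph{weak case}, \ref{w:cert} fails and $B\ne N$.
We construct a solution $L$ of the respective kind with $L(x)\notin\Hull(P_L)$.
By Proposition~\ref{prop:cond}, this refutes dominance.

The set $\Sol$ is nonempty, since otherwise $1\in W_k$.
Choose $E$ in its relative interior.
For $f\in\M_k(D)$ and valid $g$, we then have $E(fg)=0$ only if $fg$ is tight.
By Farkas' lemma there is a linear map $M\colon\A_{k+1}(D)\to\R$ with $M(1)=1$ that is nonpositive on $\T_k$ and vanishes on $\Ws_k$ (on $W_k$ in the weak case).

Next we choose a point $v\in\{0,1\}^Z$, a finite set $U\subseteq[0,1]^Z$ and an affine function $h$.
\begin{itemize}
\item If $B\ne N$, pick $w\in N\setminus B$. Let $v$ be the $w$-th unit vector, $U\coloneqq\{v/2\}$ and $h\coloneqq2x_w-1$.
\item Otherwise pick $J\subseteq Z$ with $|J|=2k$. Let $v$ be the incidence vector of $J$, let $U$ consist of those of the $k$-subsets of $J$, and let $h\coloneqq\frac1k\sum_{j\in J}x_j-1$.
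\end{itemize}
Denote by $\langle q\rangle$ the average of a polynomial $q$ over $U$.
With either choice, $h=0$ on $U$, $h(v)=1$, and
\begin{equation}\label{eq:spread}
  q\in\M_k(Z)\text{ and }q(v)>0\quad\Longrightarrow\quad\langle q\rangle>0.
\end{equation}
For $\varepsilon>0$ and polynomials $p$ in $x_D$ and $q$ in $x_Z$ with $\deg p+\deg q\le k+1$, put
\begin{equation}\label{eq:L}
  L(pq)\coloneqq E(p)\langle q\rangle+\varepsilon M(p)\big(q(v)-\langle q\rangle\big).
\end{equation}
The formula is bilinear, so it defines a linear map on $\A_{k+1}(N)$ with $L(1)=1$.

We claim that $L$ is a solution for $Q\times[0,1]^Z$ if $\varepsilon$ is small.
Let $G$ be a finite set of valid functions that describes $Q$ and contains $1$ and all $g_F$.
Write each multiplier as $ff'$, with $f$ in $x_D$ and $f'$ in $x_Z$.
We must show $L(pq)\ge0$ for the pairs
\[
  (p,q)=(fg,f'),\ g\in G,\qquad\text{and}\qquad(p,q)=(f,f'\ell),\ \ell\text{ a factor in }x_Z.
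\]
There are finitely many, and all have $E(p)\ge0$ and $\langle q\rangle\ge0$.
Fix $\varepsilon$ so small that $L(pq)>0$ for each pair with $E(p)\langle q\rangle>0$.
Now take a pair with $E(p)\langle q\rangle=0$.
We may assume $q(v)\ne\langle q\rangle$, since otherwise $L(pq)=0$.

Suppose $E(p)=0$, so that $p$ is tight.
A pair of the second kind has $p\in W_k$.
A pair of the first kind has $f'\ne1$, hence $f\in\M_{k-1}(D)$ and $p\in\Ws_k$.
In the weak case the first kind cannot occur, because $q(v)\ne\langle q\rangle$ forces $q$ to involve $x_w$.
Thus $M(p)=0$ and $L(pq)=0$.

Suppose $\langle q\rangle=0$, so that $q(v)>0$.
By~\eqref{eq:spread}, $q$ has $k+1$ factors.
Then $p=1$ and $L(pq)=\varepsilon q(v)>0$.
This proves the claim.

Finally, consider a multiplier with $L(ff')>0$ and $L(ff'g_F)=0$ for some $F\in\F$.
By~\eqref{eq:spread} and~\eqref{eq:L}, the first condition gives $\langle f'\rangle>0$.
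By the choice of $\varepsilon$, the second then gives $E(fg_F)=0$, so $f\in\T_k$.
Since $\langle f'h\rangle=0$, we obtain
\[
  L(ff'h)=\varepsilon M(f)f'(v)\le0.
\]
Proposition~\ref{prop:cond} shows that $h\le0$ on $\Hull(P_L)$.
But $h(L(x))=L(h)=\varepsilon>0$.
\qed
\end{proof}

For a complete disjunction, let $\widehat\rho(\X)$ and $\rho(\X)$ be the least $k\ge1$ for which \ref{s:cert} and \ref{w:cert} hold, respectively.
By Proposition~\ref{prop:explicit}, both conditions are monotone in $k$ and hold for $k=|D|$.
For fixed $k$ they are linear feasibility problems of polynomial size, since the affine functions vanishing on $\X_f$ are found by Gaussian elimination.

\begin{corollary}\label{cor:poly}
For fixed $k$, the conditions $\widehat\rho(\X)\le k$ and $\rho(\X)\le k$ can be tested in time polynomial in $|D|$ and $|\X|$.
\end{corollary}

The next statement holds for all $D\subseteq B\subseteq N$.
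Since $\td(\X)\le1$ forces $\X$ to be affinely independent, its case $k=1$ is the main theorem of~\cite{HW25}, whose counterexample we adapt.
We use the identity
\begin{equation}\label{eq:tele}
  1=\ell_1\cdots\ell_m+\sum_{i=1}^m\ell_1\cdots\ell_{i-1}(1-\ell_i).
\end{equation}

\begin{corollary}\label{cor:td}
If $\Rs^k_B$ dominates $\X$, then $\td(\X)\le k$.
The converse holds if $\X$ is affinely independent.
\end{corollary}

\begin{proof}
Suppose that $x^\star\in\X$ has no $f\in\M_k(D)$ with $\X_f=\{x^\star\}$.
Let $L$ be the expectation for a distribution with support $\X\times\{0\}$ and mass $1-\varepsilon$ at $(x^\star,0)$.
Each conditional point is a combination, with positive weights, of all points of some $\X_f\times\{0\}$.
So it differs from $(x^\star,0)$.
Hence $\Hull(P_L)\subseteq\conv(\X\setminus\{x^\star\})\times\{0\}$, and this set misses $L(x)$ for small $\varepsilon$.

For the converse, let $\beta_{\bar x}$ be an affine function that is $1$ at $\bar x$ and $0$ on the rest of $\X$.
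Let $f_{\bar x}=\ell_1\cdots\ell_k$ take the same values on $\X$.
By~\eqref{eq:tele},
\[
  \beta_{\bar x}-f_{\bar x}=\ell_1\cdots\ell_{k-1}(\beta_{\bar x}-\ell_k)+\sum_{i=1}^{k-1}\ell_1\cdots\ell_{i-1}(1-\ell_i)\beta_{\bar x}.
\]
Each summand vanishes on $\X$ and so lies in $\Ws_k$, as does $1-\sum_{\bar x}\beta_{\bar x}$.
Thus $1-\sum_{\bar x}f_{\bar x}\in\Ws_k$, and Theorem~\ref{thm:main} applies.
\qed
\end{proof}

Hof and Walter ask when the disjunction over the unit vectors is dominated if the projection of $P$ is not confined to their convex hull.
Theorem~\ref{thm:main} determines all polytopes that can replace this hull.

\begin{corollary}
Let $|D|\ge3$, and let $B\ne N$ or $|N\setminus D|\ge2$.
Suppose that the integer points of $Q$ are the unit vectors, let $\F$ consist of these vertices, and let $\Delta$ be their convex hull.
Then $\Rs^1_B$ dominates $(Q,\F)$ if and only if $\Delta$ is a face of $Q$ and $\Rw^1_D(Q)=\Delta$.
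\end{corollary}

\begin{proof}
Let $Q'$ be the smallest face of $Q$ containing $\Rw^1_D(Q)$, so $\Delta\subseteq\Rw^1_D(Q)\subseteq Q'$.
A valid function is tight exactly if it vanishes on $Q'$.
Thus $\Ws_1$ consists of the affine functions vanishing on $Q'$.
A member of $\T_1$ is nonzero at no more than one unit vector, so it is some $x_j$.
Hence~\ref{s:cert} gives $\sum_j\lambda_jx_j=1$ on $Q'$.
The unit vectors force $\lambda_j=1$ for all $j$, and so $Q'=\Delta$.

Conversely, let $Q'=\Delta$ be defined by the valid function $g$.
For $E\in\Sol$ we have $0\le E(x_jg)\le E(g)=0$.
So the conditional point of $x_j$, if defined, lies in $\Delta$ and is the $j$-th unit vector.
Thus $x_j\in\T_1$ for all $j$ and $1-\sum_jx_j\in\Ws_1$, which gives~\ref{s:cert}.
\qed
\end{proof}

We now estimate the two levels combinatorially.
The \emph{extended teaching dimension} $e(\X)$ of Moshkov~\cite{Moshkov83} and Heged\H{u}s~\cite{Hegedus95} is the least $k$ such that every $z\in\{0,1\}^D$ has an $f\in\T_k$ with $f(z)=1$.
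Define $\widehat e(\X)$ in the same way, but also accept an $f\in\M_{k-1}(D)$ with $f(z)=1$ and $z\notin\aff(\X_f)$.
The upper bounds below adapt their halving argument.

\begin{theorem}\label{thm:halving}
Let $|\X|\ge2$ and $r\coloneqq\lfloor\log_2|\X|\rfloor$. Then
\[
  e(\X)\le\rho(\X)\le r\,e(\X)\qquad\text{and}\qquad\widehat e(\X)\le\widehat\rho(\X)\le(r+1)\,\widehat e(\X).
\]
\end{theorem}

\begin{proof}
At every $z$, some term of a representation of $1$ is nonzero.
This gives the lower bounds.

Let $k\coloneqq\widehat e(\X)$, $K\coloneqq rk$ and $V\coloneqq\spn(\T_K)+\Ws_K$.
We show by induction on $s=0,\dots,r$ that every $f\in\M_{K-sk}(D)$ with $|\X_f|<2^{s+1}$ lies in $V$.
For $s=0$ we have $f\in\T_K$.
For $s\ge1$, let $z$ be a coordinatewise majority vector of $\X_f$.
A factor $\ell$ with $\ell(z)=0$ is nonzero on at most half of $\X_f$.
By induction, $ff''\ell\in V$ for all such $\ell$ and all $f''\in\M_{k-1}(D)$.

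Let $f'$ be the product that the definition of $\widehat e$ provides for $z$.
Applying~\eqref{eq:tele} to its factors gives $f-ff'\in V$.
If $f'\in\T_k$, then $ff'\in\T_K$.
Otherwise $f'\in\M_{k-1}(D)$, and some affine $g$ with $g(z)=1$ vanishes on $\X_{f'}$.
Then $ff'g\in\Ws_K$.
Also $ff'(1-g)\in V$, because $1-g$ is a linear combination of factors vanishing at $z$.
In both cases $f\in V$, and the induction yields $1\in V$.
With $k=e(\X)$ only the first case occurs, and the same argument gives $1\in\cone(\T_K)$.

It remains to make the coefficients nonnegative for $k=\widehat e(\X)$.
Taking $z\in\X$ shows $\td(\X)\le k$, so fix $f_{\bar x}\in\M_k(D)$ with $\X_{f_{\bar x}}=\{\bar x\}$.
If $f\in\T_K$ has $\X_f=\{\bar x\}$, then $f-ff_{\bar x}$ and $f_{\bar x}-ff_{\bar x}$ lie in $W_{K+k}$ by~\eqref{eq:tele}.
Hence $1-\sum_{\bar x}\lambda_{\bar x}f_{\bar x}\in\Ws_{K+k}$ for some real $\lambda$.
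Evaluation at $\bar x$ gives $\lambda_{\bar x}=1$.
\qed
\end{proof}

\section{Cardinality disjunctions}\label{sec:cardinality}

Let $n\coloneqq|D|$ and $t\coloneqq\sum_{j\in D}x_j$.
If membership in $\X$ depends only on $t$, then symmetrization~\cite{MP69} solves the linear systems of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:card}
Let $S\subseteq\{0,\dots,n\}$, and suppose that $\X=\{x\in\{0,1\}^D\mid t\in S\}$ has at least two points.
Let $\delta$ be the least Hamming distance between two of them.
If $|S|\ge2$, let $\gamma$ be the least gap between two elements of $S$.
Then
\[
  \rho(\X)=n+1-\delta\qquad\text{and}\qquad
  \widehat\rho(\X)=\begin{cases}\min\{s,n-s\}&\text{if }S=\{s\},\\ n+1-\gamma&\text{if }|S|\ge2.\end{cases}
\]
\end{theorem}

\begin{proof}
Let $1\le k\le n$.
A product has \emph{type} $(a,b)$ if it has $a$ factors $x_j$ and $b$ factors $1-x_j$, all in distinct variables.
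By $f=fx_j+f(1-x_j)$, we may restrict the generators in Proposition~\ref{prop:explicit} to products $f$ in exactly $k$ distinct variables ($k-1$ for $\Ws_k$).
For $0\le a\le k$, the products of type $(a,k-a)$ sum to
\[
  \beta_a\coloneqq\binom ta\binom{n-t}{k-a},
\]
which is nonzero exactly for $t\in I_a\coloneqq\{a,\dots,a+n-k\}$.
Hence the $\beta_a$ are linearly independent and form a basis of the symmetric polynomials in $\A_k(D)$.
Their sum is $\binom nk$.
Let $M_a(p)$ be the coefficient of $\beta_a$ in the average of $p$ over all permutations of $D$.
Then $M_a(1)>0$, and $M_a$ vanishes on all products of type $(b,k-b)$ with $b\ne a$.

If $k>n-\delta$, all products in $k$ distinct variables lie in $\T_k$, and \ref{w:cert} holds.
Otherwise, for some $a$, one and hence every product $f$ of type $(a,k-a)$ has $|\X_f|\ge2$.
Then $M_a$ vanishes on $\T_k$ and $W_k$, and \ref{w:cert} fails.
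This determines $\rho(\X)$.

\medskip
We turn to the lower bounds on $\widehat\rho(\X)$.
For $S=\{s\}$, a product that singles out a point must fix all its ones or all its zeros, so Corollary~\ref{cor:td} applies.
Let $|S|\ge2$ and $k\le n-\gamma$.
Some $I_a$ contains two elements of $S$, so $M_a$ vanishes on $\T_k$.
Consider a generator $fg$ of $\Ws_k$ with $f$ of type $(b,k-1-b)$.
It is a combination of products of types $(b,k-b)$ and $(b+1,k-1-b)$.
Thus $M_a(fg)=0$ unless $a\in\{b,b+1\}$.
In that case we may assume that $g$ involves only variables not in $f$, and we average $g$ over their permutations.
This preserves $M_a(fg)$.
The result is an affine function of their sum that vanishes at two values, so it is zero.
Hence $M_a$ vanishes on $\Ws_k$, and \ref{s:cert} fails.

\medskip
Finally, let $k$ be the claimed value of $\widehat\rho(\X)$.
Each $I_a$ contains at most one element of $S$, and $\beta_a\in W_k$ if it contains none.
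Each $s\in S$ satisfies $s\le k$ or $s\ge n-k$; for $|S|\ge2$ this follows from $s\le n-\gamma$ or $s\ge\gamma$.
So $s$ is an endpoint of some $I_a$, and for this $a$ we have $\beta_a\in\cone(\T_k)$.
If $s\in I_b\cap I_{b+1}$, then $s$ is the only element of $S$ in $I_b\cup I_{b+1}$.
Therefore $\Ws_k$ contains
\begin{multline*}
  (n-k+1)(t-s)\binom tb\binom{n-t}{k-1-b}\\
  =(b+n-k+1-s)(b+1)\,\beta_{b+1}-(s-b)(k-b)\,\beta_b.
\end{multline*}
Since $b<s\le b+n-k$, all $\beta_a$ with $s\in I_a$ are positive multiples of each other modulo $\Ws_k$.
So every $\beta_a$ lies in $\cone(\T_k)+\Ws_k$, and summing gives~\ref{s:cert}.
\qed
\end{proof}

For $S=\{1\}$ and $n\ge3$ we get $\widehat\rho(\X)=1$ and $\rho(\X)=n-1$.
In particular, some polytope $P$ with $n$ binary variables and one continuous variable has $\Rw^{n-2}_B(P)\not\subseteq\Rs^1_B(P)$.

\section{Disjunctions on all variables}\label{sec:pure}

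Now let $N=B=D$.
Here \ref{s:dom} no longer implies \ref{s:cert}.
For example, $n=3$ and $S=\{1,2\}$ give $\widehat\rho(\X)=3$.
But a level-$2$ solution for $P\subseteq\conv(\X)$ is a probability distribution on $\{0,1\}^3$, supported on $\X$ by Proposition~\ref{prop:explicit}.
As $\td(\X)=2$, every point of its support is a conditional point and so lies in $P$.
Hence level $2$ dominates $\X$.

To show that this case is intractable, we use a class of sets whose solutions are explicit.
Call $\X$ \emph{linear} if the supports of its points have size at least two and pairwise share at most one index.
Then $\td(\X)\le2$.
A \emph{dependency} is a vector $d\in\R^{\X}$ with $\sum_{y\in\X}d_yy=0$, and its \emph{value} is $\sum_yd_y$.
It \emph{avoids} $T\subseteq D$ if $d_y=0$ whenever the support of $y$ meets $T$.

\begin{lemma}\label{lem:linear}
Let $\X$ be linear and $k\ge2$.
\begin{enumerate}[label=\textup{(\alph*)}]
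\item\label{lin:a}
The solutions for $\conv(\X)$ are the maps $L(p)=\sum_{y\in\X}\mu_yp(y)+\eta\,p(0)$ with $\mu\ge0$, $\eta\in\R$ and $\sum_y\mu_y+\eta=1$ that have the following property: each $T\subseteq D$ with $|T|\le k$ is avoided by a dependency $d$ of value $\eta$ with $\mu+d\ge0$.
Every $y$ with $\mu_y>0$ is a conditional point.
\item\label{lin:b}
Suppose that each $T$ with $|T|\le k$ is avoided by a dependency $d^T$ of value~$1$.
Let $Y$ be the set of points at which some $d^T$ is negative.
If all dependencies supported on $Y$ have value $0$, then level $k$ does not dominate $\X$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{lin:a}: Let $L$ be a solution, and write $x^I\coloneqq\prod_{i\in I}x_i$ for $2\le|I|\le k+1$.
We apply Proposition~\ref{prop:explicit} repeatedly.
If $I$ lies in no support, then $L(x^I)=0$.
If $|I|\le k$ and $I\cup\{j\}$ lies in the support of $y$, then $L(x^I(1-x_j))=0$.
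As $k\ge2$, it follows that $L(x^I)$ has a common value $\mu_y\ge0$ for all $I$ in the support of $y$.
Given $i\in D$, choose a second index $j(y)$ in the support of each $y$ with $y_i=1$.
Then $x_i(1-\sum_{y:\,y_i=1}x_{j(y)})$ vanishes on $\X$, so $L(x_i)=\sum_y\mu_yy_i$.
Thus $L$ has the stated form.
If $\mu_y>0$, conditioning on two indices in the support of $y$ gives $y$.

For a map of this form, the cone condition of Proposition~\ref{prop:cond} is automatic if $f(0)=0$.
For $f=\prod_{j\in T}(1-x_j)$ it asks for $\nu\ge0$ with
\[
  \sum_{y\in\X_f}\mu_y(1,y)+\eta\,(1,0)=\sum_{y\in\X_f}\nu_y(1,y).
\]
This is the stated property, with $d=\nu-\mu$ on $\X_f$.

\ref{lin:b}: Take $\eta>0$ and $\mu$ with support $Y$ such that $\sum_y\mu_y+\eta=1$ and $\mu+\eta d^T$ is positive on $Y$ for all $T$.
By~\ref{lin:a} this gives a solution $L$.
Its conditional points with $f(0)=0$ lie in $\conv(Y)$.
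Each other one gives positive weight to the whole support of some $d^T$, which has at least two points, and so it is fractional.
Hence $\Hull(P_L)\subseteq\conv(Y)$.
If $L(x)$ were the mean of a distribution $\nu$ on $Y$, then $\nu-\mu$ would be a dependency on $Y$ of value $\eta\ne0$.
\qed
\end{proof}

\begin{corollary}\label{cor:grid}
For each $m\ge3$ there is an $\X\subseteq\{0,1\}^{6m}$ with $\td(\X)=2$ that is not dominated at level $m-1$, whatever variables are added outside $D$.
\end{corollary}

\begin{proof}
Arrange $D$ in $m$ disjoint $2\times3$ grids, and let $\X$ consist of the incidence vectors of their rows and columns.
This set is linear.
Any $m-1$ indices miss a grid, whose three columns minus its two rows form a dependency of value~$1$.
The rows are linearly independent, so Lemma~\ref{lem:linear}\ref{lin:b} applies.
Additional variables can be fixed to zero.
\qed
\end{proof}

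\begin{theorem}\label{thm:hard}
Fix $k\ge2$. Given a list of the points of $\X$, it is coNP-hard to decide whether level $k$ dominates $\X$ for $N=B=D$, even if $\X$ is linear.
\end{theorem}

\begin{proof}
From a 3-CNF formula we construct a linear set that is dominated exactly if the formula is unsatisfiable.

We start with a linear system whose unknowns we call \emph{wires}.
Each literal $u$ has a wire $a_u$.
Each clause $C$ has wires $b_C,b'_C,c^1_C,\dots,c^4_C$, and a wire $t_{C,u}$ for each $u\in C$.
The equations are
\begin{equation}\label{eq:wires}
  b_C-b'_C=c^1_C-c^2_C-c^3_C+c^4_C,\qquad t_{C,u}=b_C-c^1_C+a_u.
\end{equation}
The wires $a,b,b'$ have \emph{weight} $1$, the wires $c^3,c^4$ have weight $2$, and the others have weight $0$.
The \emph{tests} are the pairs of wires in the left column below.
\[
\begin{array}{l@{\qquad}l}
\{a_u,a_{\neg u}\}&a_u+a_{\neg u}=1,\quad t_{C,u}=a_u,\quad t_{C,\neg u}=a_{\neg u}\ \text{ (where defined)}\\
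\{b_C,c^1_C\}&b_C=c^1_C=1\\
\{b'_C,c^2_C\}&b'_C=c^2_C=1\\
\{b_C,c^3_C\}&b_C=-1,\quad c^3_C=1,\quad t_{C,u}=-1\ \text{ for }u\in C\\
\{b'_C,c^4_C\}&b'_C=-1,\quad c^4_C=1
\end{array}
\]
Each test $\tau$ gets its own set $T_\tau$ of $k$ \emph{selectors}.
These \emph{block} all the above wires except the $t$-wires and the two wires of $\tau$.
For every set $J$ of at most $k$ selectors other than the sets $T_\tau$, we add $k+1$ \emph{spare} wires of weight $1$.
They occur in no equation and are blocked by exactly the selectors outside $J$.
In particular, each $T_\tau$ blocks every spare wire.
The right column lists all solutions of~\eqref{eq:wires} with weighted sum $1$ that vanish on the wires blocked by $T_\tau$; wires not shown are zero.

\medskip
Represent a wire of weight $\omega$ by a long even cycle whose vertices have alternating signs, with $\omega$ further plus vertices joined to the two neighbors of one plus vertex.
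On each cycle choose sufficiently many pairwise nonadjacent \emph{ports} of both signs.
The points of $\X$ correspond to the vertices of these graphs.
We specify each coordinate by the vertices at which it equals $1$:
\begin{itemize}
\item for each edge, its two ends;
\item for each equation, written with right-hand side $0$, one port of each wire in it, with the sign of its coefficient;
\item for each selector, a plus port and a minus port of each wire it blocks.
\end{itemize}
No port is used twice in the last two items.
Every vertex lies on at least two edges, and two coordinates share at most one vertex.
So $\X$ is linear, and it has polynomial size for fixed $k$.

The edge coordinates force a dependency to equal some number on the plus vertices of a wire and its negative on the minus vertices.
The selector coordinates add no condition.
Thus dependencies are the solutions of~\eqref{eq:wires}, and their value is the weighted sum.
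A dependency avoids a selector exactly if it vanishes on the wires that the selector blocks.

\medskip
Suppose that the formula has a satisfying assignment.
For $T=T_\tau$ take $d^T$ from the table, choosing $a_u=1$ for the false literal and $a_u=0$ for the true one in the first row.
For any other $T$ with $|T|\le k$, let $J$ be its set of selectors.
One of the $k+1$ spare wires for $J$ has no edge in $T$.
Let $d^T$ set this wire to $1$ and all others to $0$.

A wire lies entirely in the set $Y$ of Lemma~\ref{lem:linear}\ref{lin:b} only if it takes both signs among the $d^T$.
This is not so for the $a$-wires, the $c$-wires, the spare wires, or $t_{C,u}$ with $u$ true.
A dependency supported on $Y$ vanishes on all of these.
Since every clause has a true literal, \eqref{eq:wires} gives $b_C=b'_C=0$ for all $C$.
So its value is $0$, and $\X$ is not dominated.

\medskip
Suppose that the formula is unsatisfiable.
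Let $L$ be a solution for $P\subseteq\conv(\X)$, with $\mu$ and $\eta$ as in Lemma~\ref{lem:linear}\ref{lin:a}.
The support of $\mu$ lies in $P$, so $L(x)\in\Hull(P)$ if $\eta=0$.
Otherwise, each test $\tau$ has a dependency $d^\tau$ from the table with $\mu+\eta d^\tau\ge0$.
In each test $\{a_u,a_{\neg u}\}$, pick a literal whose wire is at least $1/2$ and declare it false.
Some clause $C$ then has only false literals.

Let $d$ set $b_C$, $b'_C$ and all $t_{C,u}$ to $1/2$, and all other wires to $0$.
This is a dependency of value $1$.
Each of its nonzero wires is at least $1/2$ in some $d^\tau$ and equals $-1$ in some $d^{\tau'}$.
For a point $y$ of such a wire, $\eta d_y$ therefore lies between $\eta d^\tau_y$ and $\eta d^{\tau'}_y$, which have opposite signs.
Hence $\mu_y>0$ and $\mu_y+\eta d_y\ge0$.
So $\mu+\eta d$ is a probability distribution on $P\cap\X$ with mean $L(x)$, and $\X$ is dominated.
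\qed
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Theorem~\ref{thm:main} decides dominance at every level and for both variants of RLT whenever a continuous variable is present.
It does so for pure binary programs with at least $2k$ variables outside the disjunction.
With no outside variables and $k\ge2$, Theorem~\ref{thm:hard} excludes any characterization by short, efficiently checkable certificates unless $\mathrm{NP}=\mathrm{coNP}$.
Between these ranges we have, for general $\X$, only the sufficient condition~\ref{s:cert} and the necessary condition $\td(\X)\le k$.

\begin{question}
For $B=N$ and $k\ge2$, how many variables outside $D$ are needed to make condition~\ref{s:cert} necessary for all complete disjunctions?
\end{question}

By Corollary~\ref{cor:grid}, no function of the teaching dimension bounds the required level.
We do not know whether the same is true of the parameters in Theorem~\ref{thm:halving}.

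\begin{question}
Is $\widehat\rho(\X)$ bounded by a function of $\widehat e(\X)$ alone?
\end{question}

\end{document}
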